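# Solving a Linear Program When One Party Knows the Right-Hand Side and Another Knows the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the linear program $\min(cx : Ax=b,\ x\ge 0)$, where $A$ is a public $m\times n$ matrix of $L$-bit integers. One party knows $b$ and another knows $c$. We show that they can find an optimal basis deterministically by exchanging $O(n\log(nL))$ bits, for arbitrary real $b$ and $c$. When $n=2m$ and $L$ is polynomial in $m$, this is optimal up to a logarithmic factor, whereas earlier methods give $O(m^2)$. A randomized variant finds an optimal basis with $O(n\log(nL))$ expected linear comparisons, for real $b$ and $L$-bit integral $c$. Neither bound counts local computation, which is exponential. Many alternations are unavoidable: for each $k\le\sqrt m$ there is an $m\times 2m$ matrix with $L=O(m^2)$ for which deterministic protocols with $k$ messages need $\Omega(m^2/(k\log m)^2)$ bits.

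**Subject Classification:** Linear programming; communication complexity; linear decision trees.

## Introduction

Tardos [1986] showed that the arithmetic work needed to solve a linear program can be bounded by a polynomial in the size of $A$ alone. In the dual version of Orlin [1986], one rounds $b$, solves the rounded program with the true costs, eliminates some variables that must be basic, and repeats. Long costs are handled by a second recursion inside the first, for a total of $O(m^2)$ rounded programs. Orlin remarks that treating $b$ and $c$ at the same time does not appear to work.

Here we ask how much $b$ and $c$ need to learn about each other. Give $b$ to a *primal party* and $c$ to a *dual party*, and let both know $A$. They can verify a proposed basis with two bits, since primal feasibility involves only $b$ and dual feasibility involves only $c$. How many bits do they need to find the basis?

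To compare methods, suppose that $n=2m$. Orlin's algorithm is already a protocol: the primal party sends a rounded right-hand side and the dual party returns a basis. It may transmit on the order of $m^2$ numbers. The lower precision used by Tardos and by Dadush, Natura and Végh [2020] shortens these numbers but does not reduce their count. The reduction of Frank and Tardos [1987] permits a single message. More economically, the primal party can name the face containing $b$ in the arrangement of hyperplanes spanned by columns of $A$, using $O(m^2)$ bits.

The same bound follows from Aho, Ullman and Yannakakis [1983], because the bases partition the nondegenerate solvable inputs into at most $2^n$ product sets. For general partitions their quadratic loss is essentially necessary (Göös, Pitassi and Watson [2018]; Ambainis, Kokainis and Kothari [2016]). We know of no earlier bound below $m^2$ for unrestricted $b$ and $c$.

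We prove that $O(n\log(nL))$ bits suffice when $A$ has $L$-bit integer entries (Theorem 1). The bound is independent of $b$ and $c$, and doubly logarithmic in the largest entry of $A$. For $n=2m$ and polynomial $L$ it is $O(m\log m)$, while naming the answer can take $m$ bits. On the other hand, the parties must take turns many times. On suitable matrices, every deterministic protocol with $O(m\log m)$ bits has $\Omega(\sqrt m/\log^{3/2}m)$ messages (Theorem 3).

The method also applies when nobody sees the data, and one may only compare linear functions of $b$, or of $c$, with constants. The usual approach is point location in a hyperplane arrangement (Meiser [1993]; Kane, Lovett and Moran [2019]). The nearly optimal point location theorem of Hopkins, Kane, Lovett and Mahajan [2020] gives $O(m^2\log^2m)$ expected comparisons for $n=2m$. We obtain $O(n\log(nL))$ with $b$ and $c$ both unknown, provided that $c$ also has $L$-bit integer entries (Theorem 2).

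These are bounds on information and not on running time. Our algorithm maintains an exponentially long list of possible solutions.

Communication for linear programming has been studied when the constraint matrix itself is divided among the parties. See Assadi, Karpov and Zhang [2019], Braverman et al. [2019], Vempala, Wang and Woodruff [2020], and Gholizadeh and Jiang [2025]. That is a different problem, and we do not improve their bounds.

Several of our ingredients are borrowed. The elimination of basic variables is Orlin's. Describing a solution by the ratios of consecutive coordinates is suggested by his gap argument and by the layers of Vavasis and Ye [1996]. Reciprocal scaling of primal and dual variables is standard in interior point methods. Discarding a fixed fraction of a list is the halving principle of learning theory (Littlestone [1988]). Hopkins et al. use a random linear form as a unit of measurement, as we do. Our contribution is to show that a list of approximate primal-dual solutions can always be cut down by questions about $b$ alone or $c$ alone.

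## 1. The Problem and the Search Algorithm

We study the program

$$\text{Minimize } cx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $A$ is an integral $m\times n$ matrix of rank $m<n$, and $|a_{ij}|\le2^L$ for a positive integer $L$. Logarithms are to base 2, and $\|\cdot\|$ is the sup norm. The number $\Delta=(m2^L)^m$ bounds every subdeterminant of $A$, and hence every entry of every tableau $A_B^{-1}A$. For a basis $B$, let $x(B)$ be its basic solution and let $s(B)=c-c_BA_B^{-1}A$. The basis is *optimal* if both vectors are nonnegative.

In a *protocol*, the parties exchange bits and the transcript determines the answer. A *message* is a maximal run of bits sent by one party. A *comparison* returns the sign ($+$, $0$ or $-$) of $hb$ or of $hc-\alpha$, for a vector $h$ and a number $\alpha$ of our choice.

Two standard facts let us put the costs in a convenient form.

**FACT 1.** For every real $c$ there is an integral $c'$ with $\|c'\|\le(n\Delta)^n$ that gives each $s_j(B)$ the same sign as $c$ does.

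**PROOF.** Each $|\det A_B|\,s_j(B)$ is a linear form in $c$ with integer coefficients bounded by $\Delta$. Require each form to be $\ge1$, $=0$ or $\le-1$, according to its sign at $c$. A positive multiple of $c$ satisfies this system. Apply Cramer's rule to the equations of a minimal face, and multiply the resulting point by the absolute value of the denominator. □

**FACT 2.** Let $c$ be integral with $\|c\|\le2^L$, and add $(3\Delta)^{-i}$ to $c_i$ for each $i$. Then no nonzero reduced cost changes sign. Moreover, for every basis $B$ and every $j\notin B$, the new reduced cost satisfies
$$(3\Delta)^{-n-1}\le|s_j(B)|\le(3\Delta)^{n+1}.$$

**PROOF.** Put $\epsilon=1/(3\Delta)$. The new value of $|\det A_B|\,s_j(B)$ is $\sum_{i=0}^n\alpha_i\epsilon^i$. Here the $\alpha_i$ are integers, $\alpha_0$ is the old value, $\alpha_j\ne0$, and $|\alpha_i|\le\Delta$ for $i\ge1$. If $\alpha_i$ is the first nonzero coefficient, the later terms total at most $\epsilon^i/2$ in absolute value. This gives the sign statement and the lower bound. The upper bound follows from $|s_j(B)|\le(\Delta+1)(1+m\Delta)\le4\Delta^3$. □

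We may also replace $b$ by $b+\sum_i\varepsilon^iA_i$, where $A_i$ is column $i$ and $\varepsilon>0$ is sufficiently small. Then no basic variable of any basis is zero, and no nonzero one changes sign. These perturbations preserve primal and dual feasibility, and an optimal basis for the perturbed data is optimal for the original data.

Until the theorems, we therefore assume that (1) has an optimal basis $B^*$ whose vectors $x^*=x(B^*)$ and $s^*=s(B^*)$ satisfy

$$x^*_j>0\ \ (j\in B^*),\qquad (3\Delta)^{-n-1}\le s^*_j\le(3\Delta)^{n+1}\ \ (j\notin B^*). \tag{2}$$

**The grid.** Let $\beta$ be a large absolute integer constant, to be fixed in the proof of Theorem 2. Set

$$Q=\beta n^2L,\qquad H=Q(3\Delta)^{n+1},\qquad D=2n(3+4\log H),$$

$$R=\frac1{8n},\qquad r=\frac{R}{10DQ},\qquad \delta=\frac{r}{15n^2D},\qquad \eta=\frac{\delta}{8H^4}.$$

Let $G$ consist of $0$ and the integer powers of $1+\delta$ in $[\eta,H]$, and let $G^+=G\cap[1/(2H),H]$. Both $\log H$ and $1/\delta$ are polynomially bounded in $Q$, so

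$$\log|G|=O(\log Q). \tag{3}$$

For $0\le a\le H$, let $\langle a\rangle$ be the largest element of $G$ not exceeding $a$. Either $a\le(1+\delta)\langle a\rangle$, or else $\langle a\rangle=0$ and $a<2\eta$. In particular, $\langle a\rangle\in G^+$ when $1/H\le a\le H$.

**Candidates.** A *candidate* $w$ consists of

- a basis $B_w$, listed in some order $j_1,\dots,j_m$;
- ratios $\gamma_1,\dots,\gamma_{m-1}\in G\cap[0,1]$;
- a vector $s^w$ that is zero on $B_w$ and has entries in $G^+$ elsewhere;
- a leading value $\lambda\in G^+$.

The algorithm runs in phases. Each phase has a set $C$ of fewer than $m$ columns, contained in the basis of every remaining candidate, and a unit $\rho>0$. Let $J$ be the complement of $C$. For a remaining candidate $w$, let $j_a$ be the first member of its list outside $C$. Define $x^w\in\mathbb R^J$ by

$$x^w_{j_i}=\lambda\gamma_a\gamma_{a+1}\cdots\gamma_{i-1}\quad(j_i\notin C),\qquad x^w_j=0\quad(j\notin B_w),$$

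where an empty product is 1. We regard $s^w$, which vanishes on $C$, as a vector in $\mathbb R^J$ too. Then $x^w,s^w\ge0$ and $x^ws^w=0$.

The *true candidate* lists $B^*$ in decreasing order of $x^*$, with ties broken by index, and has

$$\gamma_i=\langle x^*_{j_{i+1}}/x^*_{j_i}\rangle,\qquad s^w_j=\langle s^*_j\rangle,\qquad\lambda=\big\langle\|x^*_J\|/\rho\big\rangle .$$

Only its leading value depends on the phase.

**The reduced program.** In each phase we fix a basis $B_0\supseteq C$. Let $A'$ be the tableau $A_{B_0}^{-1}A$ with the rows and columns of $C$ deleted. Put

$$x^\circ=x(B_0)_J,\qquad s^\circ=s(B_0)_J,\qquad d=(x^\circ/\rho,\ s^\circ).$$

Thus $x^\circ$ is linear in $b$ and $s^\circ$ is linear in $c$. We call $\rho$ *acceptable* if

$$\tfrac12\|x^\circ\|\le\rho\le mQ\|x^\circ\|. \tag{4}$$

**The maps $\Phi_T$.** A nonempty set $T$ of remaining candidates is *unsettled* if their bases have no common column outside $C$. For such a set define

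$$\tau_j=\max_{w\in T}s^w_j\quad(j\in J),\qquad \mu(T)=\max\{x^w_js^z_j: w,z\in T,\ j\in J\}.$$

Every $j\in J$ is nonbasic in some member of $T$, and $\|x^w\|\in G^+$ for every $w$. Consequently

$$\frac1{2H}\le\tau_j\le H,\qquad\frac1{4H^2}\le\mu(T)\le H^2. \tag{5}$$

For $x,s\in\mathbb R^J$, let $u_j=\tau_jx_j/\mu(T)$ and $v_j=s_j/\tau_j$. Let $\Pi$ be the orthogonal projection onto the row space of $A'\operatorname{diag}(\tau)^{-1}$. Define the linear map

$$\Phi_T(x,s)=\big(\Pi u,\ (I-\Pi)v\big).$$

We call its first $|J|$ coordinates *primal* and the others *dual*, and we write $\Phi_T(w)$ for $\Phi_T(x^w,s^w)$.

In the following algorithm, choices that do not involve the data are made by a fixed rule. The choice of $\rho$ and the way of answering Step 5 are specified in the theorems.

**ALGORITHM I.**

**STEP 1.** Let $S$ be the set of all candidates.

**STEP 2.** Let $C$ be the intersection of the bases of the members of $S$. If $|C|=m$, output $C$ and stop. Otherwise begin a phase. Choose $B_0$ and a unit $\rho$, and replace each member of $S$ by its copies with all leading values in $G^+$.

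**STEP 3.** Set $S_0=S$. For $t=0,1,\dots$, let $\Psi_t=(\Phi_{S_0},\dots,\Phi_{S_t})$. Measure the distance between $w,z\in S_t$ by $\|\Psi_t(w)-\Psi_t(z)\|$.

*Case 1.* No member of $S_t$ has more than $|S|/2$ members of $S_t$ within distance $r$. Go to Step 4.

*Case 2.* Some $z_t\in S_t$ does. Let $N_t$ and $S_{t+1}$ be the sets of members of $S_t$ within distance $r$ and $R$ of $z_t$, respectively. If $S_{t+1}$ is unsettled and $|S_{t+1}|>3|S|/4$, continue with $t+1$. Otherwise go to Step 5.

**STEP 4.** Take $f$ and $\alpha$ from Lemma 4, and ask whether $f(d)\ge\alpha+r/4$. If so, delete from $S$ the members of $S_t$ with $f(w)\le\alpha$. If not, delete the members of $S_t$ with $f(w)>\alpha+r/2$. Go to Step 6.

**STEP 5.** Ask whether $\zeta=\Psi_t(d)-\Psi_t(z_t)$ is small. If the answer is yes, replace $S$ by $S_{t+1}$. If it is no, delete $N_t$ from $S$. A *valid* answer must be yes when $\|\zeta\|\le2r$ and no when $\|\zeta\|\ge R/2$. Between these limits either answer is valid.

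**STEP 6.** If $S$ is unsettled, go to Step 3. Otherwise end the phase and go to Step 2.

The idea is as follows. Two complementary pairs that disagree about a column have primal and dual differences with a negative inner product. Two pairs satisfying the equations of the same program have orthogonal differences. So a disagreement must show up in $b$ or in $c$. After scaling, the largest disagreement shows up clearly, even though a candidate records only $O(\log Q)$ significant bits of each number.

Many candidates may agree on all the large disagreements, and then asking about any one of them reveals little. Step 3 therefore asks nothing. It provisionally follows the majority to smaller and smaller scales, until the majority breaks up, a quarter of the list has been left behind, or a new column is settled. One question is then enough to make progress.

**LEMMA 1.** Suppose that $C\subseteq B^*$. Then $x^\circ\neq0$, and $\Phi_T(d)=\Phi_T(x^*_J/\rho,\,s^*_J)$ for every unsettled $T$. If $\rho$ is acceptable, then $1/H\le\|x^*_J\|/\rho\le H$.

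**PROOF.** The tableau rows retained in $A'$ vanish on $C$, so $A'x^*_J=A'x^\circ$. The vector $s^*-s(B_0)$ is a combination of tableau rows. It vanishes on $C$, so only the retained rows occur, and $s^*_J-s^\circ$ lies in the row space of $A'$. Now $\Pi u=0$ whenever $A'x=0$, and $(I-\Pi)v=0$ whenever $s$ is in the row space of $A'$. This proves the identity.

The vector $A'x^\circ$ consists of the basic entries of $x^\circ$, and $x^*$ has $m$ nonzero entries. Hence $\|x^\circ\|\le m\Delta\|x^*_J\|$. Exchanging the roles of $B_0$ and $B^*$ gives $\|x^*_J\|\le m\Delta\|x^\circ\|$, so $x^\circ\ne0$ by (2). By (4), $\|x^*_J\|/\rho$ lies between $1/(m^2\Delta Q)$ and $2m\Delta$, and thus in $[1/H,H]$. □

**LEMMA 2.** Let $T$ be unsettled.

(i) For all $w,z\in T$, we have $x^ws^z\le2n\,\mu(T)\,\|\Phi_T(w)-\Phi_T(z)\|$.

(ii) If $\rho$ is acceptable and the true candidate $w$ is in $T$, then $\|\Phi_T(d)-\Phi_T(w)\|\le r/(5D)$.

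**PROOF.** The scaled vectors $u$ and $v$ of every member of $T$ have entries in $[0,1]$. Let $\bar u$ and $\bar v$ be the differences between those of $w$ and those of $z$. Since $x^ws^w=x^zs^z=0$,

$$-\frac{x^ws^z+x^zs^w}{\mu(T)}=\bar u\cdot\bar v=(\Pi\bar u)\cdot\bar v+\bar u\cdot(I-\Pi)\bar v .$$

The entries of $\bar u$ and $\bar v$ lie in $[-1,1]$, and (i) follows.

For (ii), we claim that for $j\in J$

$$x^w_j\le x^*_j/\rho\le(1+\delta)^mx^w_j+2\eta H .$$

This is clear for $j\notin B^*$. For $j\in B^*$, the number $x^*_j/\rho$ is the product of the at most $m$ numbers that were rounded to form $x^w_j$. If none was rounded to zero, the error is a factor of at most $(1+\delta)^m$. Otherwise one ratio is below $2\eta$, the other ratios are at most 1, and the leading value is at most $H$. This proves the claim.

By (5), $\tau_j/\mu(T)\le4H^3$. So the error in each scaled coordinate $u_j$ is at most $2m\delta+8\eta H^4\le3n\delta$. By (2), the error in each $v_j$ is at most $\delta$. Orthogonal projection does not increase Euclidean length. Hence each coordinate of $\Phi_T(x^*_J/\rho,s^*_J)-\Phi_T(w)$ is at most $3n^2\delta=r/(5D)$ in absolute value. Now apply Lemma 1. □

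**LEMMA 3.** Step 3 terminates, and each $\Psi_t$ has at most $D$ coordinates.

**PROOF.** The images of two members of $S_{t+1}$ under $\Phi_{S_t}$ are within $2R$ of each other. If Step 3 continues, Lemma 2(i) gives
$$\mu(S_{t+1})\le4nR\,\mu(S_t)=\mu(S_t)/2 .$$
By (5), $t\le2+4\log H$. Each of the $t+1$ maps in $\Psi_t$ has at most $2n$ coordinates. □

**LEMMA 4.** In Case 1 there are a linear function $f$ and a number $\alpha$ with the following properties. The function $f$ is a sum, with signs $\pm1$, of the primal coordinates of $\Psi_t$ or of its dual coordinates. Each of the sets
$$\{w\in S_t:f(w)\le\alpha\},\qquad\{w\in S_t:f(w)>\alpha+r/2\}$$
has more than $|S|/100$ members.

**PROOF.** Let $p=|S_t|$, so $p>3|S|/4$. Every member of $S_t$ is at distance greater than $r$ from at least $p/4$ members. Thus for one kind of coordinate, primal or dual, at least $p^2/8$ ordered pairs differ by more than $r$ in some coordinate of that kind.

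Form $f$ from the coordinates of that kind, with independent random signs. For such a pair $w,z$, reversing the sign of a suitable coordinate changes $f(w)-f(z)$ by more than $2r$. Hence $|f(w)-f(z)|>r$ with probability at least $1/2$. Fix signs for which this holds for at least $p^2/16$ ordered pairs.

Let $\alpha$ be a median of $f$ on $S_t$. Each of these pairs has a member with $|f-\alpha|>r/2$, so there are at least $p/32$ such members. After negating $f$ and $\alpha$ if necessary, at least $p/64>|S|/100$ members have $f>\alpha+r/2$. At least $p/2$ members have $f\le\alpha$. □

**LEMMA 5.** As long as all units are acceptable and all answers in Step 5 are valid, $S$ contains the true candidate. If this remains so until the end, the output is $B^*$.

**PROOF.** Step 2 supplies the true leading value by Lemma 1, and it retains the other components of the true candidate $w$. We check that Steps 4 and 5 do not delete $w$. The sets $S_i$ are nested, so Lemma 2(ii) gives

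$$w\in S_i\quad\Longrightarrow\quad\|\Psi_i(d)-\Psi_i(w)\|\le r/(5D)\qquad(i\le t). \tag{6}$$

Step 4 deletes only members of $S_t$. If $w\in S_t$, then $|f(d)-f(w)|\le r/5$ by (6) and Lemma 3. So $w$ is not deleted.

Now consider Step 5. If $w\in N_t$, then $\|\zeta\|\le2r$ by (6). The answer is yes, and $w$ is kept. If $w\in S_{t+1}\setminus N_t$, either answer keeps $w$.

In the remaining case $w\in S_i\setminus S_{i+1}$ for some $i\le t$, and so $\|\Psi_i(w)-\Psi_i(z_i)\|>R$. The sets $N_i$ and $N_t$ each contain more than half of $S$, so they have a common member. Since $\Psi_i$ is part of $\Psi_t$, it follows that $\|\Psi_i(z_i)-\Psi_i(z_t)\|\le2r$. With (6) we obtain

$$\|\zeta\|\ge\|\Psi_i(d)-\Psi_i(z_t)\|\ge R-3r\ge R/2 .$$

The answer is no, and $w$ is kept. Finally, $C\subseteq B^*$ throughout, so $|C|=m$ implies $C=B^*$. □

**LEMMA 6.** Whatever the answers are, Algorithm I has at most $m$ phases and asks $O(n\log Q)$ questions. The implied constant does not depend on $\beta$.

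**PROOF.** The set $S$ is never empty. For Step 4 this follows from Lemma 4. For Step 5 it follows from $\emptyset\ne N_t\subseteq S_{t+1}\ne S$. The set $C$ grows after each phase, so there are at most $m$ phases.

Initially $|S|\le n^m|G|^n$, and each phase multiplies $|S|$ by at most $|G|$ in Step 2. Every question either deletes at least one hundredth of $S$ or ends the phase. The number of questions is therefore at most
$$m+\frac{\log\big(n^m|G|^{n+m}\big)}{\log(100/99)},$$
which is $O(n\log Q)$ by (3). □

**THEOREM 1.** Let $A$ be an integral $m\times n$ matrix of rank $m<n$, with entries bounded in absolute value by $2^L$. There is a deterministic protocol with $O(n\log(nL))$ bits that, for all real $b$ and $c$, finds an optimal basis of (1) or reports that none exists.

**PROOF.** The primal party says whether (1) is feasible, and the dual party says whether its dual is feasible. Suppose that both are. The dual party applies Fact 1, and both parties replace $L$ by $\lceil n\log(n\Delta)\rceil$ and recompute $\Delta$. This changes $\log(nL)$ by at most a constant factor. Each party then perturbs its own vector, so that (2) holds.

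Both parties run Algorithm I. The primal party takes $\rho=\|x^\circ\|$. It need not reveal this value, because the candidate sets and the maps $\Psi_t$ depend only on $A$, $L$ and the earlier answers.

The primal party knows the primal coordinates of $\Psi_t(d)$, and the dual party knows the dual coordinates. Thus Step 4 takes one bit. In Step 5 each party says whether its part of $\zeta$ has norm at most $2r$, and the answer is yes if both do. This answer is valid. Lemmas 5 and 6 complete the proof. □

**THEOREM 2.** Let $A$ be as in Theorem 1. There is a randomized algorithm with the following properties for every real $b$ and every integral $c$ with $\|c\|\le2^L$. It has access to $b$ and $c$ only through comparisons. It finds an optimal basis of (1) or reports that none exists, and it never errs. The expected number of comparisons is $O(n\log(nL))$.

**PROOF.** First suppose that the data satisfy (2). Below, $g$ always denotes a fresh vector with independent entries uniform on $\{1,\dots,Q\}$.

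In Step 2 we take $\rho=|gx^\circ|$, and abandon the run if this is zero. One comparison gives the sign of $gx^\circ$, after which $\rho$ is a known linear form in $b$. The upper bound in (4) always holds. For the lower bound, suppose that $x^\circ\ne0$, and fix all entries of $g$ except one at a largest coordinate of $x^\circ$. The $Q$ possible values of $gx^\circ$ are spaced $\|x^\circ\|$ apart. So (4) fails with probability at most $1/Q$.

Comparing a combination of primal coordinates of $\Psi_t(d)$ with a constant is, after multiplication by $\rho$, one comparison on $b$. For dual coordinates it is one comparison on $c$. This implements Step 4.

In Step 5, let $\zeta'$ and $\zeta''$ be the primal and dual parts of $\zeta$. We answer yes if both $|g\zeta'|$ and $|g\zeta''|$ are at most $2rDQ$. This takes four comparisons. If $\|\zeta\|\le2r$, the answer is certainly yes. If $\|\zeta\|\ge R/2=5rDQ$, then the possible values of one random entry move one of the two sums in steps of at least $5rDQ$. At most one of them falls in the accepted interval, whose length is $4rDQ$. So the answer is invalid with probability at most $1/Q$.

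By Lemma 6, we can fix $\beta$ so that Steps 2 and 5 make at most $Q/2$ of these random trials in a run. By Lemmas 1 and 5, a run then outputs $B^*$ with probability at least $1/2$.

Now let $b$ and $c$ be as in the theorem, and suppose that an optimal basis exists. The perturbation in Fact 2 is a known translation of $c$, so comparisons on the perturbed costs are comparisons on $c$. We perturb $b$ symbolically. That is, we use the sign of $hb$ if it is nonzero, and otherwise the sign of the first nonzero $hA_i$, if there is one. Only finitely many comparisons can occur in a run, over all random choices. These answers are therefore the true ones for a single sufficiently small $\varepsilon$, independent of the random choices.

After each run we check the output against the original data with $n$ comparisons, and we start again if it is not optimal. The expected number of runs is at most two.

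It remains to decide beforehand whether an optimal basis exists. The program
$$\min\Big(\sum_jz_j:\ Ax-Az=b;\ x,z\ge0\Big)$$
always has one. We solve it as above and compare its value with zero, which decides primal feasibility. For dual feasibility, use a tableau to construct an integral matrix $Z$ whose rows form a basis of the null space of $A$ and whose entries are bounded by $\Delta$. The dual is feasible exactly when $Zs=Zc,\ s\ge0$ is feasible, and we decide this in the same way. Both auxiliary problems take $O(n\log(nL))$ expected comparisons. □

## 2. The Lower Bounds

Take $A=[I,-I]$ and $c=(1,\dots,1)$. The $2^m$ vectors $b\in\{-1,1\}^m$ have distinct and unique optimal bases. So $m$ bits, or $\Omega(m)$ expected comparisons, may be needed. Thus for $n=2m$, Theorems 1 and 2 are optimal up to a factor $O(\log(mL))$.

We next show that a short protocol needs many messages. The proof makes a linear program evaluate a circuit, an idea that goes back to Dobkin, Lipton and Reiss [1979]. In our version the computation passes back and forth between primal and dual variables. The notation of this section is independent of Algorithm I.

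An *alternating circuit* has gates $1,\dots,m$, each labeled primal or dual. Gate $i$ has a positive integer amplitude $a_i$, a threshold $\theta_i\in\mathbb Z+\frac12$, and integer weights $w_{ij}$ for $j<i$. The weight is zero when $i$ and $j$ have the same label. Gate $i$ *fires* if $\sum_{j<i}w_{ij}\xi_j>\theta_i$. Its output $\xi_i$ is $a_i$ if it fires and $0$ otherwise.

**LEMMA 7.** Fix the labels, weights and thresholds of an alternating circuit. Suppose that the weights and the allowed amplitudes are bounded in absolute value by an integer $U\ge2$. There is a solvable program (1) with a fixed $m\times2m$ matrix and $L=O(m\log(mU))$ such that

(i) $b$ depends only on the primal amplitudes, and $c$ only on the dual amplitudes;

(ii) each primal gate has a column that belongs to an optimal basis, whichever one is chosen, exactly when the gate fires.

**PROOF.** Let $E=3mU^2$, and regard the $\xi_i$ as real variables. Define

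$$F(\xi)=\sum_{i=1}^m\pm\,2E^{m-i}\,\xi_i\Big(\sum_{j<i}w_{ij}\xi_j-\theta_i\Big),$$

with a minus sign for primal gates and a plus sign for dual gates. Write $x$ and $y$ for the variables of the primal and dual gates, and $a'$ and $a''$ for their amplitudes. Then $F=c^0x+y(Kx-b^0)$, where $K$, $b^0$ and $c^0$ are integral and do not depend on the amplitudes. Consider

$$\begin{aligned}&\text{Minimize}&&c^0x+a''z\\&\text{Subject to}&&Kx-z+z'=b^0\\&&&x+x'=a'\\&&&x,x',z,z'\ge0.\end{aligned} \tag{7}$$

This program is feasible and bounded, has the stated size, and satisfies (i).

Take any optimal basis, and write its multipliers for the two blocks of equations as $-y$ and $-\pi$. The reduced costs of $x,x',z,z'$ are, respectively,
$$c^0+yK+\pi,\qquad\pi,\qquad a''-y,\qquad y .$$
All are nonnegative, so $0\le\xi_i\le a_i$ for every gate. Complementary slackness gives the following at the point $\xi=(x,y)$.

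- If $\partial F/\partial x_i>0$, then $x_i$ is nonbasic and zero.
- If $\partial F/\partial x_i<0$, then $\pi_i>0$, so $x_i=a_i$ and $x_i$ is basic.
- If $\partial F/\partial y_i=z_i-z'_i$ is positive, then $y_i=a_i$. If it is negative, then $y_i=0$.

Assume inductively that $\xi_1,\dots,\xi_{i-1}$ are the outputs of their gates. The $i$th summand of $F$ contributes at least $E^{m-i}$ in absolute value to $\partial F/\partial\xi_i$. The later summands contribute at most $2mU^2E^{m-i-1}<E^{m-i}$. So the sign of the derivative is that of the $i$th contribution. The three rules show that $\xi_i$ is the output of gate $i$, and they give (ii). □

We use known bounds for *pointer chasing*. The parties hold maps $f_1$ and $f_2$ from an $N$-element set of consecutive integers to itself. Starting from a fixed pointer, they apply $f_1,f_2,f_1,\dots$ for $q$ steps, and must find the parity of the last pointer. Suppose that only $q-1$ messages are allowed, beginning with the holder of $f_1$. Then deterministic protocols need $\Omega(N-q\log N)$ bits (Nisan and Wigderson [1993]). Randomized protocols with error at most $1/3$ need $\Omega(N/q)$ bits (Mao, Yang and Zhang [2024]).

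**THEOREM 3.** For all sufficiently large $m$ and all $1\le k\le\sqrt m$, there is an integral $m\times2m$ matrix with $L=O(m^2)$ that has the following property. Every deterministic protocol that finds an optimal basis with at most $k$ messages uses
$$\Omega\big(m^2/(k\log m)^2\big)$$
bits in the worst case. Every such randomized protocol with error at most $1/3$ uses $\Omega(m^2/(k^3\log^2m))$ bits.

**PROOF.** Let $P=2^h$, $N=P^2$ and $\ell=2hP$. Write a pointer as a pair $(i,j)$ of $h$-bit numbers. The holder of a map $f$ encodes it by $P$ integers. The $i$th integer has a leading binary digit 1, followed by the $\ell$ bits of $f(i,0),\dots,f(i,P-1)$.

We build an alternating circuit for one application of $f$. Every gate of amplitude 1 is followed by a copy with the other label, so its output is available to all later gates. Suppose that the bits of the current pointer are outputs of such gates. We add three groups of gates.

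1. There are $P$ selector gates, labeled as the holder of $f$. Selector $i$ fires exactly when the first half of the pointer is $i$, and its amplitude is the $i$th integer above. Let $V$ be the sum of the selector outputs.

2. There are gates $e_\ell,\dots,e_0$ of amplitude 1, with the label opposite to that of the selectors. Gate $e_p$ fires when $V-\sum_{p'>p}2^{p'}e_{p'}>2^p-\frac12$. These gates give the binary digits of $V$.

3. For each $j$ and each of the $2h$ bit positions, a gate of amplitude 1 tests that the second half of the pointer is $j$ and that the corresponding digit of $V$ is 1. A further $2h$ such gates take the disjunctions over $j$. Their outputs are the bits of $f(i,j)$.

This uses $O(hP)$ gates, with $U=2^{\ell+1}$. Only the selector amplitudes depend on $f$.

Let the primal party hold $f_1$ and the dual party hold $f_2$. Chain $q=k+2$ of these circuits, supplying the first pointer by gates without inputs. Choose $P$ as large as possible subject to a total of at most $m$ gates, and add isolated gates to reach $m$. Then $P=\Omega(m/(k\log m))$ and $\ell\le m$. Lemma 7 gives an $m\times2m$ matrix with $L=O(m^2)$ for which any optimal basis reveals the parity of the last pointer.

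A protocol with $k$ messages, preceded if necessary by an empty message, now solves pointer chasing with at most $q-1$ messages. Since $k\le\sqrt m$, we have $q\log N=o(N)$. The two quoted bounds give the theorem. □

Theorem 1 solves these same programs with $O(m\log m)$ bits. Taking $k$ to be a small constant times $\sqrt m/\log^{3/2}m$ gives the bound on messages stated in the Introduction.

## Conclusions

Orlin asked whether large numbers are part of what makes linear programs difficult. If difficulty is measured by the information that must pass between $b$ and $c$, they matter very little. One bound holds for all real $b$ and $c$, and it is nearly linear in $n$ whenever the entries of $A$ have polynomial length. It reaches $n^2$ only when those entries are exponentially long. A large number of alternations between the primal and dual sides, however, cannot be avoided in general.

We leave three questions open. Can the dependence on $L$ be removed from Theorem 1? Can its factor $n$ be replaced by $m$ when there are many more columns than rows? Does Theorem 2 remain true when $b$ and $c$ are both arbitrary real vectors?
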